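# On the Complexity of Analyzing Hopfield Nets on Minor-Closed Classes of Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that on every minor-closed class of interconnection graphs, counting the stable states of a Hopfield net with integer weights and thresholds written in binary falls into one of three cases. It is solvable in polynomial time, or #P-complete with a deterministic fully polynomial approximation scheme, or NP-hard to approximate within an exponential factor. We determine which case holds for each class, and do the same for counting the states that reach a given stable state in one synchronous step. For both problems the outerplanar graphs fall in the middle case. In contrast, the size of the full synchronous attraction domain is NP-hard to approximate already on trees.

## 1 Introduction

A Hopfield net [10] on $n$ neurons is given by a symmetric integer matrix $W=(w_{ij})$ with zero diagonal and an integer threshold vector $\theta$. A synchronous update takes the state $x\in\{-1,1\}^n$ to $\operatorname{sgn}(Wx-\theta)$, where $\operatorname{sgn}(0)=1$. The fixed points of this mapping are the *stable states*. The *attraction domain* of a stable state consists of the states that eventually reach it, and its *one-step domain* of those that are mapped to it directly. We say that the net is *on* a simple graph $G$ if $w_{ij}=0$ whenever $i$ and $j$ are distinct and nonadjacent. All numbers are written in binary.

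Floréen and Orponen [3] proved that counting stable states and computing the size of a one-step domain are #P-complete. Their three reductions from partition problems share one device: two neurons read the same $k$ others with opposite weights, so that two inequalities combine into an equation. Each of these nets therefore contains the graph $K_{2,k}$. We ask whether the device is unavoidable. Can a net be analyzed efficiently, whatever its weights, if its graph leaves no room for such a pair?

We answer this for every class $\mathcal G$ of graphs closed under taking minors. Let $K_{h,t}^+$ be the complete bipartite graph $K_{h,t}$ with a pendant vertex attached to each of the $t$ vertices on its second side. The trees $K_{1,t}^+$ are called *spiders*. Let $\Theta_t$ consist of two vertices joined by $t$ internally disjoint paths of length three. The classification is as follows.

| Quantity | Polynomial time if $\mathcal G$ omits | Approximation scheme if $\mathcal G$ omits |
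|---|---|---|
| Number of stable states | some $K_{1,t}^+$ | some $K_{2,t}^+$ and some $\Theta_t$ |
| The same, with nonzero diagonal allowed | some $K_{1,t}$ | some $K_{2,t}$ |
| Size of a one-step domain | some $K_{1,t}$ | some $K_{2,t}$ |

In each row, the problem is #P-complete if the first condition fails, and inapproximable if the second fails. Here *approximating $Z$ within a factor $\rho$* means computing $Z'$ with $Z'\le Z\le\rho Z'$. An *approximation scheme* (FPTAS) achieves $\rho=1+\varepsilon$ deterministically, in time polynomial in the input length and $1/\varepsilon$. A problem is *inapproximable* if achieving $\rho=2^{\delta n}$ is NP-hard for some $\delta>0$.

The main work lies in the approximation schemes. Dynamic programming over a tree decomposition must remember a partial input sum for every neuron in a separator. One such sum can be rounded safely, but the device of [3] shows that two in general cannot. Even in an outerplanar graph, a separator may consist of two neurons that both have many neighbors on both sides. We therefore cut edges instead, and prove that the excluded minors make edge cuts of logarithmic size available.

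The closest earlier classification is that of Homan and Kosub [9], who treat exact counting of fixed points on minor-closed classes. They require a family of update rules closed under superposition, which the threshold functions are not, and their algorithm for general rules on graphs of bounded treewidth takes truth tables as input. Bounded treewidth also suffices for linear constraints whose partial sums are polynomially bounded; compare [4]. For unrestricted weights, Irfan and Ortiz [12] studied possibly asymmetric threshold networks as "linear influence games". They showed that counting equilibria is #P-complete on stars, and that their existence can be decided efficiently on trees.

Our rounding comes from the approximation schemes for counting knapsack solutions [8, 17]. Gopalan, Klivans and Meka [8] also handle one inequality combined with a branching program of small width, and a constant number of knapsack constraints with nonnegative coefficients. We have $n$ inequalities with coefficients of both signs, and we know of no earlier approximation scheme for our problems even on outerplanar graphs.

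We use the following facts about treewidth. The graphs that exclude a fixed planar graph as a minor have bounded treewidth [15], and their optimal tree decompositions can be found in polynomial time [1]. Taking minors does not increase treewidth. A simple graph with $n$ vertices and treewidth at most $\omega$ has at most $\omega n$ edges. Note that all graphs in the table are planar.

## 2 Counting in Graphs with Small Edge Cuts

A *threshold system* on $G=(V,E)$ has for each vertex $v$ a variable $x_v$, ranging over a finite set $\Sigma_v$, and an inequality

$$\sum_{u:\,uv\in E}a_{vu}(x_v,x_u)\ \ge\ b_v(x_v),$$

where $a_{vu}$ and $b_v$ are tables of integers. Let $q\ge2$ bound the sizes of the sets $\Sigma_v$. Let $\lambda(G)$ be the largest number of edge-disjoint paths between two distinct vertices of $G$.

By a *polynomial* we mean in this section a finite sum $P=\sum_jp_jX^j$ with integer exponents and nonnegative integer coefficients, stored as a list of terms. Write $P[b]=\sum_{j\ge b}p_j$, and write $P\preceq Q$ if $P[b]\le Q[b]$ for all $b$. The next lemma is the knapsack rounding of [8, 17], in essentially the form used in [6].

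**Lemma 1** *The relation $\preceq$ is preserved by sums and products. Given $P\ne0$ and $\eta>0$, one can compute in polynomial time a polynomial $P'$ with $P'\preceq P\preceq(1+\eta)P'$ that has at most $1+\log_{1+\eta}P(1)$ terms and uses only exponents of $P$.*

*Proof.* The first claim follows from $(P+R)[b]=P[b]+R[b]$ and $(PR)[b]=\sum_jr_jP[b-j]$.

For the second, scan the exponents of $P$ in decreasing order. Keep the first, and keep a later exponent $j$ if $P[j]>(1+\eta)P[i]$, where $i$ is the last one kept. Let $P'$ have just the kept exponents, with $P'[j]=P[j]$ at each of them. This gives the bound on the number of terms. If $P[b]>0$ and $i$ is the least kept exponent with $i\ge b$, then $P'[b]=P[i]\le P[b]\le(1+\eta)P[i]$. □

**Theorem 1** *Given a threshold system on $G$, a tree decomposition of $G$ of width $\omega$, and $0<\varepsilon\le1$, the number of solutions can be approximated within a factor $1+\varepsilon$ in time*

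$$q^{O((\omega+1)\lambda(G))}\,(N/\varepsilon)^{O(1)},$$

*where $N$ is the length of the input.*

*Proof.* The count is multiplicative over components, so assume that $G$ is connected and has $n\ge2$ vertices. Write $\lambda=\lambda(G)$, and let $\partial U$ be the set of edges with exactly one end in $U$.

A *labeling* of a set of edges assigns to each of its edges $uv$ a pair of values for $x_u$ and $x_v$. It *satisfies* $v$ if all edges at $v$ give $x_v$ the same value and the inequality of $v$ holds. Solutions correspond bijectively to labelings of $E$ that satisfy every vertex.

By the theorem of Gomory and Hu [7], we can compute in polynomial time a tree $T$ on $V$ such that, for each edge $uv$ of $T$, the components of $T-uv$ form a minimum edge cut between $u$ and $v$ in $G$. Root $T$, and let $U_v$ consist of $v$ and its descendants. By Menger's theorem, $|\partial U_v|\le\lambda$. Moreover, $U_v$ is connected in $G$, since otherwise its component containing $v$ would give a smaller cut.

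For a labeling $\beta$ of $\partial U_v$, let $Z_v(\beta)$ be the number of its extensions to the edges inside $U_v$ that satisfy all vertices of $U_v$. At the root this is the number of solutions. We compute these tables from the leaves upward.

Fix $v$, $\beta$ and a value $s\in\Sigma_v$. We determine the contribution to $Z_v(\beta)$ of the extensions with $x_v=s$. It is zero if $\beta$ gives $x_v$ another value. Otherwise let $b$ be $b_v(s)$ minus those terms of the inequality of $v$ that are fixed by $\beta$.

Let $v_1,\dots,v_k$ be the children of $v$, and put $U_i=U_{v_i}$. For a labeling $\sigma$ of $\partial U_i$, define $p_i(\sigma)=0$ if $\sigma$ disagrees with $\beta$ on a common edge or gives $x_v$ a value other than $s$. Otherwise define

$$p_i(\sigma)=Z_{v_i}(\sigma)X^{\alpha},$$

where $\alpha$ is the sum of the terms $a_{vu}$, $u\in U_i$, under $\sigma$. Once the sets $\partial U_i$ are labeled, the extensions inside different $U_i$ are independent. Hence the required contribution is $P[b]$, where

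$$P=\sum_\sigma\prod_{i=1}^kp_i(\sigma|_{\partial U_i})$$

and $\sigma$ ranges over the labelings of $\partial U_1\cup\dots\cup\partial U_k$. Only the input sum of $v$ appears in the exponents.

To evaluate $P$, we use the tree decomposition. By duplicating bags, make it a rooted tree with $m=O(N)$ nodes, each having at most two children. For a node $z$, let $E_z$ be the union of those $\partial U_i$ for which $U_i$ meets the bag of $z$. Then $|E_z|\le(\omega+1)\lambda$.

Since $U_i$ is connected, the nodes whose bags meet it form a subtree. If an edge joins $U_i$ to $U_j$, the two subtrees intersect. Thus, for each edge $e$ of $\partial U_1\cup\dots\cup\partial U_k$, the nodes with $e\in E_z$ form a nonempty subtree.

Assign each $i$ to one node whose bag meets $U_i$. For a labeling $\sigma$ of $E_z$, put

$$F_z(\sigma)=\prod_{i\text{ assigned to }z}p_i(\sigma|_{\partial U_i})\ \prod_{z'\text{ child of }z}\ \sum_{\sigma'}F_{z'}(\sigma'),\tag{1}$$

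where $\sigma'$ ranges over the labelings of $E_{z'}$ that agree with $\sigma$ on $E_z\cap E_{z'}$. By the subtree property, $P$ is the sum of the $F_z(\sigma)$ at the root. (This is the usual way of contracting a tensor network; compare [14].)

The algorithm evaluates (1) from the approximations already computed, and rounds each nonzero result by Lemma 1 with $\eta=\varepsilon/(2mn)$. Every product in the expansion of $P$ involves each node $z$ once and each child $v_i$ once. Since $m+\sum_im|U_i|=m|U_v|$, Lemma 1 and induction show that the computed values satisfy

$$Z'_v(\beta)\le Z_v(\beta)\le(1+\eta)^{m|U_v|}Z'_v(\beta).$$

At the root the factor is at most $e^{\varepsilon/2}\le1+\varepsilon$.

The coefficient sum of $F_z(\sigma)$ counts labelings, so it is at most $q^{2|E|}$. Each rounded polynomial therefore has $(N/\varepsilon)^{O(1)}$ terms. Its exponents are sums of at most $n$ table entries. Each table has at most $q^{2(\omega+1)\lambda}$ entries, and (1) multiplies a monomial by at most two sums of rounded polynomials. The time bound follows. □

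*Note.* If $q$, the treewidth and the maximum degree are all bounded, the solutions can be counted exactly in polynomial time. Use (1) once, with $E_z$ the set of edges that meet the bag of $z$, and with one factor per vertex, equal to 1 if the vertex is satisfied and 0 otherwise.

## 3 Bounding the Edge Cuts

For bounded $q$ and $\omega$, Theorem 1 gives polynomial time when $\lambda(G)=O(\log n)$. The logarithm is needed. Let $F_d$ have the vertices $i/2^d$, $0\le i\le2^d$, and be the union of the paths

$$0,\ 1/2^j,\ 2/2^j,\ \dots,\ 1\qquad(j=0,\dots,d).\tag{2}$$

This graph is outerplanar, has $2^d+1$ vertices, and satisfies $\lambda(F_d)\ge d+1$. It is a finite part of the Farey graph, whose role in infinite edge-connectivity was identified by Kurkofka [13].

We now prove a matching upper bound. The main step finds a directed path containing a constant fraction of the edges of a flow. A related result on long undirected cycles in graphs without a $K_{2,t}$ minor appears in [2].

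**Theorem 2** *For all $s,t\ge2$ there is a constant $C$ such that every simple graph $G$ on $n\ge2$ vertices with no $\Theta_t$ minor and no $K_{2,s}$ subgraph satisfies $\lambda(G)\le C\log n$.*

*Proof.* The treewidth of $G$ is at most a constant $\omega$. Fix distinct vertices $u,v$. A *flow of value $k\ge1$* is an acyclic orientation $D$ of a subgraph of $G$, without isolated vertices, in which $u$ has $k$ edges, all outgoing, $v$ has $k$ edges, all incoming, and every other vertex has equal indegree and outdegree. From $k$ edge-disjoint paths between $u$ and $v$ we get such a flow by orienting the paths and deleting directed cycles.

Let $L$ be the length of a longest directed path in a flow $D$. This path runs from $u$ to $v$. We claim that $D$ has $O(L)$ edges.

The *level* of a vertex is the length of a longest directed path from $u$ to it. Levels increase along edges, level 0 contains only $u$, and level $L$ contains only $v$. For each $x\ne u$, choose an in-neighbor $p(x)$ on the preceding level, and let $A$ be the set of chosen vertices.

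Suppose that level $j$ contains $t$ distinct vertices $p(x_1),\dots,p(x_t)$. As $t\ge2$, we have $j>0$ and $j+1<L$. The vertices below level $j$ form a connected set adjacent to every $p(x_i)$. Those above level $j+1$ form a connected set adjacent to every $x_i$, since outgoing edges always lead on to $v$. Contracting these two sets gives a $\Theta_t$ minor, a contradiction. Hence $|A|\le tL$.

By the same argument with all edges reversed, we can choose an out-neighbor $p'(x)$ of each $x\ne v$ so that the set $A'$ of chosen vertices has size at most $tL$. Note that $u\in A$ and $v\in A'$.

Next suppose that $D-(A\cup A')$ has $t$ disjoint edges $x_i\to y_i$ with all $x_i$ on one level $j$. The vertices of $A$ below level $j$ are connected to $u$ by iterating $p$, and include every $p(x_i)$. The vertices of $A'$ above level $j$ are connected to $v$ by iterating $p'$, and include every $p'(y_i)$. These two connected sets avoid each other and all $x_i,y_i$, so we again obtain a $\Theta_t$ minor. A maximal matching of $D-(A\cup A')$ therefore has at most $tL$ edges. Its ends, together with $A\cup A'$, form a vertex cover $K$ of $D$ with $|K|\le4tL$.

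Every vertex of $D$ outside $K$ has an in-neighbor and an out-neighbor. They are distinct and lie in $K$. Assign one such unordered pair to the vertex. The pairs used are the edges of a minor of $G$ with vertex set $K$, so there are at most $\omega|K|$ of them. Each is used fewer than $s$ times, as $G$ has no $K_{2,s}$ subgraph. Thus

$$|E(D)|\le\omega|V(D)|\le\omega(1+\omega s)\,4tL=C_0L,$$

which proves the claim.

If $k\ge2$, deleting the edges of a longest path, and then any isolated vertices, leaves a flow of value $k-1$ with at most $(1-1/C_0)|E(D)|$ edges. After $k-1$ deletions an edge still remains. Hence $1\le(1-1/C_0)^{k-1}\omega n$, and $k\le1+C_0\ln(\omega n)$. □

**Corollary 1** *For fixed $t$ and $q$, counting the solutions of a threshold system on a graph with no $K_{2,t}$ minor has an FPTAS.*

*Proof.* We may take $t\ge2$. Such a graph has no $\Theta_t$ minor and no $K_{2,t}$ subgraph, so Theorems 1 and 2 apply. □

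*Note.* This covers all systems of linear inequalities in 0-1 variables, with arbitrary integer coefficients, whose variable–constraint incidence graph has no $K_{2,t}$ minor. Give each constraint vertex a one-element domain and each variable vertex a trivial inequality.

A zero-diagonal net on $K_{2,k}$ has at most four stable states, because two neurons determine all the others. To account for this we need one more reduction. Call two vertices *twins* if they have the same set of neighbors. In a graph $G$ of treewidth at most $\omega$, where $\omega\ge1$, call a twin class *large* if it has more than $\omega$ members. The *core* $G^\circ$ is obtained by deleting all but one member of each large class.

**Lemma 2** *The neighborhood of a large class has at most $\omega$ vertices, none of them in a large class. Moreover, let $h\in\{1,2\}$ and $s=2t+\omega4^t$. If $G$ has no $K^+_{h,t}$ subgraph, then $G^\circ$ has no $K_{h,s}$ subgraph.*

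*Proof.* The neighborhood has at most $\omega$ vertices because $K_{\omega+1,\omega+1}$ has treewidth $\omega+1$. It is a union of twin classes, so none of these is large.

Let $H$ be a set of $h$ vertices of $G^\circ$, and let $Y$ be the set of their common neighbors in $G^\circ$. Take a maximal matching among the edges of $G-H$ that have an end in $Y$. It has fewer than $t$ edges, since otherwise $G$ contains $K^+_{h,t}$. Let $M$ be its vertex set. The neighborhood in $G$ of a vertex of $Y\setminus M$ consists of $H$ and a subset of $M$. These vertices thus lie in at most $4^t$ twin classes, each with at most $\omega$ members in $G^\circ$. Hence $|Y|<s$. □

## 4 Counting the Stable States

For the lower bounds we start, as in [3], from PARTITION. Given positive integers $c=(c_1,\dots,c_k)$, let $S$ be the number of vectors $\xi\in\{-1,1\}^k$ with $c^T\xi=0$. Deciding whether $S>0$ is NP-complete [5], and computing $S$ is #P-complete [16]. In the constructions we use the name of a neuron also for its state.

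**Theorem 3** *Let $\mathcal G$ be a minor-closed class. The problem "Given a Hopfield net on a graph in $\mathcal G$; how many stable states does it have?" is*

*(a) solvable in polynomial time, if $\mathcal G$ omits some spider;*

*(b) #P-complete and has an FPTAS, if $\mathcal G$ contains all spiders but omits some $K_{2,t}^+$ and some $\Theta_t$;*

*(c) #P-complete and inapproximable, if $\mathcal G$ contains all $K_{2,t}^+$ or all $\Theta_t$.*

*The hardness claims hold even with zero thresholds.*

*Proof.* Stability can be checked in polynomial time, so the problem is in #P. Since $K^+_{1,t}$ is a subgraph of both $K^+_{2,t}$ and $\Theta_t$, exactly one case applies.

*Algorithms.* In cases (a) and (b) the treewidth is at most a constant $\omega\ge1$. Neuron $i$ is stable in $x$ exactly when

$$\sum_jw_{ij}x_ix_j\ge b_i(x_i),\qquad\text{where }b_i(1)=\theta_i,\quad b_i(-1)=1-\theta_i.\tag{3}$$

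We build a threshold system on $G^\circ$. A vertex outside the large classes keeps the domain $\{-1,1\}$. The representative $z$ of a large class $Y$ with neighborhood $J$ gets the domain $\{-1,1\}^J$. Its inequality says that the number of $i\in J$ with $x_z(i)=x_i$ is at least $|J|$. Thus $x_z$ is a copy of the states in $J$.

As the diagonal is zero, the states in $J$ determine a unique stable value for each member of $Y$. For $i\in J$ we accordingly replace the terms of (3) that come from $Y$ by the single term

$$a_{iz}(x_i,x_z)=x_i\sum_{y\in Y}w_{iy}\operatorname{sgn}\Big(\sum_{j\in J}w_{yj}x_z(j)-\theta_y\Big).$$

By Lemma 2 this defines a threshold system with $q=2^\omega$. Its solutions correspond bijectively to the stable states.

In case (a), Lemma 2 with $h=1$ bounds the degrees of $G^\circ$, and the note after Theorem 1 gives an exact count. In case (b), Lemma 2 with $h=2$ and Theorem 2 give $\lambda(G^\circ)=O(\log n)$, so Theorem 1 gives an FPTAS.

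*Hardness of exact counting.* Take a spider with center $u$ and legs $u,p_i,r_i$. Give both edges of leg $i$ the weight $c_i$. In a stable state $r_i=p_i$ and $p_i=\operatorname{sgn}(u+p_i)$. If $u=1$, all neurons must be 1, and this state is stable. If $u=-1$, each $p_i$ may take either value, and $u$ is stable exactly when $c^Tp<0$. The net thus has $1+(2^k-S)/2$ stable states, which determines $S$.

*Hardness of approximation.* Both $K^+_{2,5k}$ and $\Theta_{5k}$ consist of two hubs $u,v$ and $5k$ adjacent pairs $p,r$. In each pair $p$ is adjacent to $u$. The hub $v$ is adjacent to $p$ in the first graph and to $r$ in the second. Use $k$ pairs for the items and $4k$ as fillers. With $Q=4k+1$, choose the following weights.

| Pair | Edge $up$ | Edge $pr$ | Edge to $v$ |
|---|---|---|---|
| Item $i$, in either graph | $Qc_i$ | $3Qc_i$ | $-Qc_i$ |
| Filler in $K^+_{2,5k}$ | $1$ | $1$ | $-1$ |
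| Filler in $\Theta_{5k}$ | $-1$ | $1$ | $-1$ |

Whatever the hubs do, item pair $i$ is stable exactly when its neurons have a common value $\xi_i$. If $u=v=1$, a filler is stable exactly when $p=r$. If $u\ne v$, a filler has just one stable setting, namely $p=r=u$ in the first graph and $p=r=1$ in the second.

The items contribute $Qc^T\xi$ to the input of $u$ and $-Qc^T\xi$ to that of $v$. The fillers contribute less than $Q$ in absolute value. Hence a vector $\xi$ with $c^T\xi\ne0$ forces $u=-v=\operatorname{sgn}(c^T\xi)$ and extends to exactly one stable state. If $c^T\xi=0$, we get a stable state by taking $u=v=1$ and setting any $2k$ filler pairs to 1 and the rest to $-1$.

The count is therefore $2^k$ if $S=0$, and at least $\binom{4k}{2k}\ge2^{2k}$ if $S>0$. Since $n=10k+2$, the problem is inapproximable. □

The same boundary governs the detection of spurious memories.

**Corollary 2** *The problem "Given a Hopfield net on a graph in $\mathcal G$ and a list of stable states; is there a stable state outside the list?" is solvable in polynomial time in cases (a) and (b), and NP-complete in case (c).*

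*Proof.* If the list has $m$ distinct members, run the FPTAS with $\varepsilon=1/(m+1)$. Its output exceeds $m$ exactly when the true count does.

In case (c), membership in NP is immediate. Take $K^+_{2,k}$ or $\Theta_k$, and give all three edges at pair $i$ the weight $c_i$. Let $v$ have threshold 1, and in $\Theta_k$ let each $p_i$ also have threshold 1. All other thresholds are zero.

The stable states with $(u,v)=(1,-1)$ are those with $p=r$ and $0\le c^Tp<1$, so there are $S$ of them. Those with $u=v$ are the two constant vectors. With $(u,v)=(-1,1)$ there is none in $K^+_{2,k}$, and exactly one in $\Theta_k$, in which all $p_i=-1$ and all $r_i=1$. Put these two or three known states on the list. □

**Corollary 3** *If arbitrary integer matrices $W$ are allowed, counting stable states on a minor-closed class $\mathcal G$ takes polynomial time if $\mathcal G$ omits some $K_{1,t}$, and is #P-complete otherwise. It has an FPTAS if $\mathcal G$ omits some $K_{2,t}$, and is inapproximable otherwise. The hardness claims hold for symmetric matrices with nonnegative diagonal and zero thresholds.*

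*Proof.* After $w_{ii}$ is moved to the right side, (3) is a threshold system on $G$. Omitting a star bounds both degree and treewidth, so the algorithms come from the note after Theorem 1 and from Corollary 1.

For hardness, take the nets on $K^+_{1,k}$ and $K^+_{2,5k}$ from Theorem 3. Delete each pendant neuron $r$, and make the weight of its edge the diagonal entry of its neighbor $p$. As $r=p$ in every stable state, the counts do not change. □

## 5 Measuring the Attraction Domains

We write $\mathbf 1$ for the state $(1,\dots,1)$.

**Theorem 4** *Let $\mathcal G$ be a minor-closed class. The problem "Given a Hopfield net on a graph in $\mathcal G$ and a stable state $y$; how large is the one-step domain of $y$?" is solvable in polynomial time if $\mathcal G$ omits some $K_{1,t}$, and #P-complete otherwise. It has an FPTAS if $\mathcal G$ omits some $K_{2,t}$, and is inapproximable otherwise. The hardness claims hold even with zero thresholds.*

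*Proof.* A state $x$ is mapped to $y$ exactly when $\sum_jw_{ij}y_ix_j\ge b_i(y_i)$ for all $i$, with $b_i$ as in (3). This is a threshold system on $G$. Membership in #P follows, and so do both algorithms, as in Corollary 3.

On a star with weights $c_1,\dots,c_k$ the state $\mathbf 1$ is stable. A state is mapped to it exactly when the center is 1 and the leaves $\xi$ satisfy $c^T\xi\ge0$. There are $(2^k+S)/2$ such states, which proves #P-hardness.

For inapproximability we use the matrix of [3, Theorem 3], with signed entries that make the target stable. Put $Q=2k+2$ and $C=\sum_ic_i$. Let the list $a$ consist of $Qc_1,\dots,Qc_k$, of $2k$ ones, and of two copies of $-(QC/2+k)$. On $K_{2,3k+2}$, join neuron $j$ to the hub $u$ with weight $a_j$ and to the hub $v$ with weight $-a_j$. The list sums to zero, so $\mathbf 1$ is stable.

As $a$ has entries of both signs, a state is mapped to $\mathbf 1$ exactly when $u=v$ and the entries $a_j$ with $x_j=-1$ sum to zero. If these include no negative entry, they form the empty list. If they include both, they form the whole list. If they include just one, along with $\ell$ ones and the items in a set $I$, the condition reads

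$$Q\Big(2\sum_{i\in I}c_i-C\Big)=2k-2\ell.$$

Since $|2k-2\ell|<Q$, both sides must vanish. The one-step domain therefore has size $4+4S\binom{2k}{k}$. This is 4 if $S=0$ and exceeds $2^{k+2}$ otherwise, while $n=3k+4$. □

The exponent in the running time of our scheme grows with $t$, through the constant in Theorem 2. Some growth is unavoidable under the exponential time hypothesis (ETH), which states that for some $\gamma>0$, 3-SAT on $k$ variables has no algorithm running in time $O(2^{\gamma k})$.

**Theorem 5** *Assume ETH. There is a $\delta>0$ such that, for all sufficiently large $t$, the size of a one-step domain in a Hopfield net on a graph with no $K_{2,t}$ minor cannot be approximated within a factor $3/2$ in time $O(N^{\delta t})$, where $N$ is the input length.*

*Proof.* By the sparsification lemma [11] and the textbook reduction from 3-SAT, ETH gives a $\gamma>0$ such that SUBSET SUM with $k$ items cannot be solved in time $2^{\gamma k}$ times a polynomial in the input length. Take an instance with positive items $c_1,\dots,c_k$ and positive target $B$, and put $c_0=-B$.

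Let $s=\lfloor(t-3)/2\rfloor$ and $d=\lceil(k+1)/s\rceil$. Form $G$ by gluing $s$ copies of $F_d$ along the edge $\{0,1\}$. Suppose that $G$ had a $K_{2,2s+3}$ minor. At least $2s+1$ branch sets on its larger side avoid 0 and 1, so three of them lie in one copy of $F_d$. Intersect the two branch sets of the other side with this copy. They remain adjacent to those three, and they remain connected, since any excursion from the copy can be replaced by the edge $\{0,1\}$. This gives a $K_{2,3}$ minor in an outerplanar graph, which is impossible. Hence $G$ has no $K_{2,t}$ minor.

Give the vertices 0 and 1 rank 0, and give $i/2^j$ rank $j$ for odd $i$ and $j\ge1$. Write $\rho(h)$ for the rank of $h$. Among the $sd$ copies of the paths (2) with $j\ge1$, choose $R_0,\dots,R_k$. Call the vertices of greatest rank on $R_i$ its *carriers*. Every second vertex of $R_i$ is one of its carriers, and different paths have different carriers.

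Let $\Gamma=1+4\max_i|c_i|$. Join a carrier of $R_i$ to the vertex $h$ preceding it on $R_i$ with weight $-c_i\Gamma^{\rho(h)}$, and to the vertex $h'$ following it with weight $c_i\Gamma^{\rho(h')}$. All other weights are zero. Put

$$\theta_h=(W\mathbf 1)_h-\Gamma^{\rho(h)},$$

so that $\mathbf 1$ is stable.

In a state $x$, call a carrier *selected* if its state is $-1$. A selected carrier of $R_i$ gives a charge $c_i$ to the vertex preceding it on $R_i$, and a charge $-c_i$ to the vertex following it. Let $\beta_h$ be the total charge of $h$. Then

$$(Wx-\theta)_h=(2\beta_h+1)\Gamma^{\rho(h)}+e_h,$$

where $e_h$ comes from the two edges, if any, on which $h$ is itself the carrier. Their other ends have smaller rank, so $|e_h|\le4\max_i|c_i|\,\Gamma^{\rho(h)-1}<\Gamma^{\rho(h)}$. Hence $x$ is mapped to $\mathbf 1$ exactly when all $\beta_h\ge0$. The charges sum to zero, so this means that all $\beta_h=0$.

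The empty selection has this property. If $I$ solves the SUBSET SUM instance, so does the selection of all carriers of the paths $R_i$ with $i\in I\cup\{0\}$. Conversely, suppose that a nonempty selection has it. Among the vertices that receive a charge, take one, $h$, that is least as a number in $[0,1]$. All its charges come from carriers that follow it, and these belong to different paths. So a nonempty subfamily of $c_0,\dots,c_k$ sums to zero. It must include $c_0$, and hence yields a solution.

If $f$ vertices are not carriers, the one-step domain thus has size $2^f$ when there is no solution, and at least $2^{f+1}$ otherwise. For $t\ge5$ we have $s\ge t/6$, and $G$ has at most $s2^d+2$ vertices. For fixed $t$, the length $N$ is therefore at most $2^{12k/t}$ times a polynomial in the length of the instance. The construction takes time $N^{O(1)}$, so the theorem holds with $\delta=\gamma/12$. □

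Finally we turn to the full attraction domain, whose #P-completeness was left open in [3]. Here one hub is enough for inapproximability, because it can test two inequalities at different times.

**Theorem 6** *The problem "Given a Hopfield net on a spider and a stable state $y$; how many states converge to $y$ under synchronous updates?" is #P-complete and inapproximable.*

*Proof.* Call the neighbors of the center *inner* neurons, and the leaves *outer* neurons. The inner states at one time determine the center and the outer states at the next, and hence the inner states two steps later.

We first prove membership in #P. In a tree, we can negate some neurons and adjust the thresholds so that all weights become nonnegative. The inner states $z^0,z^1,\dots$ at every second step then obey $u^j=g(z^j)$ and $z_i^{j+1}=\varphi_i(z_i^j,u^j)$, where $g$ and the $\varphi_i$ are monotone. Each map $\varphi_i(\cdot,u)$ is constant or the identity. Thus $u^{j+1}=u^j$ implies $z^{j+2}=z^{j+1}$. If $u^1<u^0$, then $z^2=\varphi(z^1,u^1)\le\varphi(z^1,u^0)=z^1$, whence $u^2=u^1$. The case $u^1>u^0$ is symmetric. So always $z^3=z^2$, and convergence to $y$ can be tested by simulating a bounded number of steps.

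For hardness it is convenient to use states 0 and 1. The substitution $x=2z-\mathbf 1$ converts such a net to our convention and changes only the thresholds. Take a PARTITION instance with even sum, and let $B=\frac12\sum_ic_i$, $M=2k$ and $Q=M+1$.

Each outer neuron has edge weight 1 and threshold 1, so it copies its neighbor. The center has threshold $Q(B+1)$. The inner neurons are as follows.

| Neurons | Weight to center | Threshold | Next state |
|---|---|---|---|
| $p_1,\dots,p_k$ | $Qc_i$ | $Qc_i+1$ | AND of the two neighbors |
| $f_1,\dots,f_M$ | $1$ | $1$ | OR of the two neighbors |
| $d$ | $Q$ | $Q+2$ | 0 |

Since $M<Q$, the center turns on exactly when $c^Tp+d>B$. Two updates therefore act on the inner states by

$$(p,f,d)\mapsto\begin{cases}(p,\mathbf 1,0)&\text{if }c^Tp+d>B,\\(0,f,0)&\text{otherwise.}\end{cases}$$

Let $y$ be the stable state in which just the $f_j$ and their outer neighbors are on. Call a triple *good* if iterating this map takes it to $(0,\mathbf 1,0)$. A state converges to $y$ exactly when the inner triples at times 0 and 1 are both good. These two triples depend on disjoint parts of the initial state, so we count the parts separately.

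A triple with $c^Tp+d\le B$ is good exactly when $f=\mathbf 1$. By the symmetry $p\mapsto\mathbf 1-p$, there are $2^k$ such good triples. A triple with $c^Tp+d>B$ is good exactly when $c^Tp\le B$, that is, when $d=1$ and $c^Tp=B$. This gives $2^MS$ more.

The triple at time 1 is determined by the initial states of the center and the outer neurons. The outer neighbor of $d$ has no effect. Let $p'$ and $f'$ be the other outer states. If the center is off, the triple is $(0,f',0)$, which is good for $2^k$ choices of $(p',f')$. If it is on, the triple is $(p',\mathbf 1,0)$, which is good for $2^M(2^k+S)/2$ choices. The attraction domain thus has size

$$2\,(2^k+2^MS)\,\big(2^k+2^{M-1}(2^k+S)\big).$$

This is strictly increasing in $S$, so $S$ can be recovered from it by binary search. Its value for $S>0$ is more than $2^k$ times its value for $S=0$, and $n=6k+3$. □

## 6 Conclusion

We have classified the minor-closed classes of graphs by the difficulty of counting stable states and of measuring one-step domains. For one-step domains, and for stable states when self-connections are allowed, the two-hub graph of [3] is the only obstruction to efficient approximation on such classes. With a zero diagonal a free bit takes two neurons, and the obstruction for stable states splits into the families $K^+_{2,t}$ and $\Theta_t$.

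For full attraction domains we have shown hardness on spiders, but we have no classification. It also remains open whether the stable states of nets without a $K_{2,t}$ minor can be counted approximately in polynomial time with an exponent independent of $t$, since Theorem 5 concerns only one-step domains.
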